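\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\allowdisplaybreaks

\title{Online Convex Optimization with Long Term Constraints\\ in Sublinear Time: One Row and One Column per Round}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
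\maketitle

\begin{abstract}
Long term constraints were introduced to make online convex optimization cheaper. Yet existing algorithms still evaluate all $m$ constraints in every round, which takes $\Theta(mp)$ operations for a dense system $Ax\le b$ in $p$ variables. This paper shows that $\OO(m+p)$ operations suffice. The proposed algorithm reads one row and one column of $A$ per round, or of the Jacobian if the constraints are general convex functions. With high probability, and without the Slater condition, it attains the optimal $\OO(\sqrt T)$ regret and $\tO(\sqrt T)$ cumulative constraint violation. With $k$ rows and columns per round, the violation falls to $\tO(\sqrt{T/k})$. If a strictly feasible point with relative margin $1/\kappa$ is known, then all decisions can be made exactly feasible with regret $\tO(\sqrt T+\kappa\sqrt{T/k})$, even when most of $A$ is never read. In high dimension, both trade-offs are optimal up to logarithmic factors among all randomized algorithms. At the same cost per round, the regret is $\OO(\log T)$ for strongly convex losses, and $\OO(\sqrt{T(1+P)})$ against comparators whose path-length is at most a given $P$. The main tool is a gradient step anchored to averages of past iterates at all dyadic time scales. It makes the trajectory regular enough for all constraint values to be tracked along it by sampling.
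\end{abstract}

\section{Introduction}

In online convex optimization, a learner picks decisions $x_1,\dots,x_T$ in $\RR^p$ and sees the convex loss $f_t$ only after committing to $x_t$. Its performance against a comparator sequence $y_{[T]}=(y_1,\dots,y_T)$ from a feasible set $\calX$ is the regret
\begin{align*}
\Reg(x_{[T]},y_{[T]})=\sum_{t=1}^Tf_t(x_t)-\sum_{t=1}^Tf_t(y_t).
\end{align*}
The static regret is the largest regret against a constant sequence. Projected gradient descent has $\OO(\sqrt T)$ static regret \citep{zinkevich2003}, which is optimal \citep{abernethy2008}, and $\OO(\log T)$ static regret for strongly convex losses \citep{hazan2007}. For comparators with path-length $P_T=\sum_{t<T}\|y_{t+1}-y_t\|$, the optimal rate is $\sqrt{T(1+P_T)}$ \citep{zhang2018}.

These methods project onto $\calX$. That is expensive when
\begin{align*}
\calX=\{x\in\XX:\ g(x)\le\bm 0_m\},
\end{align*}
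where $\XX$ is a simple set and $g=(g_1,\dots,g_m)^\top$ collects many convex constraints. For this reason, \citet{mahdavi2012} allowed decisions anywhere in $\XX$ and asked only that the signed sums $\sum_tg_i(x_t)$ be small; see also \citet{jenatton2016} and \citet{yu2020}. Signed sums let slack in one round cancel violation in another, so \citet{yuan2018} and \citet{yi2021} charged each round separately. We use their cumulative constraint violation in the form
\begin{align}\label{eq:ccv}
\sum_{t=1}^Tv(x_t),\qquad v(x)=\max_{i\in[m]}[g_i(x)]_+ .
\end{align}

Algorithms with $\OO(\sqrt T)$ regret for this problem are of two kinds. Those of the first kind solve a convex program involving $g$ in each round. In this way \citet{yi2021} obtained $\OO(T^{1/4})$ cumulative violation, and \citet{guo2022} obtained $\OO(1)$. Those of the second kind use only the value $g(x_t)$ and subgradients. Their cumulative violation was reduced from $\OO(T^{3/4})$ \citep{yuan2018} to $\OO(\sqrt T\log T)$ \citep{sinha2024,yu2026}, and to zero when a strictly feasible point is known \citep{hutchinson2025}.

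Both kinds evaluate every constraint in every round. So do projection-free methods built on membership, separation or barrier computations \citep{mhammedi2022,garber2022,gatmiry2023}. For dense linear constraints $g(x)=Ax-b$, this takes $\Theta(mp)$ operations, while the gradient step itself takes $\OO(p)$. One can evaluate $g$ only once every $B$ rounds and keep the decision fixed in between, but this multiplies the $\sqrt T$ bounds by $\sqrt B$. A cost of $\OO(m+p)$ per round then gives regret and violation of order $\sqrt{T\min\{m,p\}}$, which is vacuous in high dimension. This leaves open the question that motivates the model: \emph{how much computation must a learner spend on its constraints?}

For offline problems, sampling one row and one column per iteration is known to work. It solves matrix games and linear classification to accuracy $\varepsilon$ in time $\tO((m+p)/\varepsilon^2)$ \citep{grigoriadis1995,clarkson2012}. These methods guarantee that the \emph{average} of the iterates is nearly feasible, which corresponds to the signed sums and does not control \eqref{eq:ccv}. To control \eqref{eq:ccv}, one would like to know $Ax_t$ to accuracy about $1/\sqrt T$ at $T$ adaptively chosen points. Estimating it from scratch takes about $T$ columns per round. The matrix-vector maintenance structure of \citet{carmon2024} shares work between nearby points, and after reading $A$ it costs $\tO(m(S/\varepsilon)^2)$ along a path of length $S$. Online gradient descent can travel $S\approx\sqrt T$, so this bound is again $mT$ per round. Nor can one simply invoke a general result for noisy constraint values: for time-varying constraints, constant noise rules out polynomially sublinear regret and cumulative violation \citep{aggarwal2026}.

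\begin{table}[t]
\caption{Convex losses and $m$ dense linear constraints in $\RR^p$. The lower block assumes a known strictly feasible point, and $\kappa$ is its inverse relative margin (the asphericity of $\calX$ in \citealp{mhammedi2022}). The lower bounds hold for $m,p\ge CkT$, with $C$ a numerical constant.}
\label{tab:comparison}
\centering\small
\begin{tabular}{lccc}
\toprule
Reference & Work per round & Static regret & Cumulative violation\\
\midrule
\citet{yuan2018} & $\OO(mp)$ & $\OO(\sqrt T)$ & $\OO(T^{3/4})$\\
\citet{yi2021} & convex program & $\OO(\sqrt T)$ & $\OO(T^{1/4})$\\
\citet{guo2022} & convex program & $\OO(\sqrt T)$ & $\OO(1)$\\
\citet{sinha2024} & $\OO(mp)$ & $\OO(\sqrt T)$ & $\tO(\sqrt T)$\\
Theorem~\ref{thm:convex}, $k=1$ & $\OO(m+p)$ & $\OO(\sqrt T)$ & $\tO(\sqrt T)$\\
Theorem~\ref{thm:convex} & $\OO(k(m+p))$ & $\OO(\sqrt T)$ & $\tO(\sqrt{T/k})$\\
Theorem~\ref{thm:lower} & $\le k(m+p)$ & $\le T/16$ & $\Omega(\sqrt{T/k})$\\
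\midrule
\citet{mhammedi2022} & $\Omega(mp)$ & $\tO(\kappa\sqrt T)$ & $0$\\
\citet{hutchinson2025} & $\OO(mp)$ & $\mathrm{poly}(\kappa)\sqrt T$ & $0$\\
Corollary~\ref{cor:slater} & $\OO(k(m+p))$ & $\tO(\sqrt T+\kappa\sqrt{T/k})$ & $0$\\
Theorem~\ref{thm:lower} & $\le k(m+p)$ & $\Omega(\min\{T,\kappa\sqrt{T/k}\})$ & $0$\\
\bottomrule
\end{tabular}
\end{table}

\medskip\noindent{\bf Contributions}: We give an algorithm that reads $k$ rows and $k$ columns of the constraint Jacobian per round. It has the optimal regret and $\tO(\sqrt{T/k})$ cumulative violation (Theorem~\ref{thm:convex}). For $k=1$, these are the best known guarantees of algorithms of the second kind without the Slater condition, up to logarithmic factors in the violation, and the work drops from $mp$ to $m+p$. To our knowledge, no earlier algorithm attains them in time sublinear in the size of the constraint matrix. The same algorithm handles moving comparators and strongly convex losses (Theorem~\ref{thm:strong}), the two other settings of \citet{yi2021}.

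The algorithm also certifies its decisions. This yields $\tO(1/\sqrt{kT})$ violation in every single round (Corollary~\ref{cor:uniform}), and no violation at all under the Slater condition (Corollary~\ref{cor:slater}). Thus one can learn over a polytope without leaving it, in less time per round than it takes to check one point. Finally, Theorem~\ref{thm:lower} shows that in high dimension these trade-offs between work, regret and violation are optimal up to logarithmic factors. Table~\ref{tab:comparison} gives a summary.

The new idea is to design the learner around the estimator. The error of a multiscale estimator of $g$ is governed by the quadratic variation of the trajectory, summed over all dyadic time scales. Our update rule has exactly this sum as a negative term in its regret bound, and pays only a constant factor for it.

Several ingredients are borrowed. Clipped $\ell_2$-sampling and lower bounds from planted entries are due to \citet{clarkson2012}. Sampling from a difference of iterates is from \citet{carmon2019}, and chaining differences across scales appears in \citet{carmon2024}. Several proximal centers are used offline in gradient sliding \citep{lan2016} and recursive regularization \citep{allenzhu2018}. Our constraint step is a Polyak step, as in \citet{hutchinson2025}, and our stepsize rule adapts the exponential potential of \citet{sinha2024}.

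\medskip\noindent{\bf Outline}: Section~\ref{sec:problem} sets up the model. Section~\ref{sec:main} presents the algorithm, its guarantees and the lower bound. Section~\ref{sec:conclusion} lists what remains open. The appendices contain the proofs.

\medskip\noindent{\bf Notations}: We write $[n]=\{1,\dots,n\}$ and $[a]_+=\max\{a,0\}$. The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$. The $i$th coordinate of $x$ is $x(i)$, the $i$th basis vector is $\bm e_i$, and $\bm 0_m$, $\bm 1_m$ are the all-zero and all-one vectors. The map $\clip_\tau$ truncates each coordinate to $[-\tau,\tau]$. The symbol $\tO$ hides powers of $\log(mkT/\delta)$, where $\delta$ is the failure probability. It hides no dependence on $p$.

\section{Problem Formulation}\label{sec:problem}

\subsection{Basic Definitions}

For a convex function $f$ on $\XX$, we write $\partial f(x)$ for a subgradient, so that $f(y)\ge f(x)+\langle\partial f(x),y-x\rangle$ for all $y\in\XX$. For each $g_i$ we fix a Borel measurable choice of subgradients. The Jacobian $\partial g(x)\in\RR^{m\times p}$ is the matrix with rows $\partial g_i(x)^\top$.

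\begin{definition}
A \emph{read} returns one chosen entry of $\partial g(x)$ at a chosen point $x\in\XX$. A row takes $p$ reads and a column takes $m$ reads.
\end{definition}

When counting operations, we charge $\OO(1)$ for a read, an arithmetic operation or a uniform random number. We charge $\OO(p)$ for a projection onto $\XX$, as for a ball or a box. Unit cost per read is accurate for linear constraints, where $\partial g(x)=A$, and for separable constraints $g_i(x)=\sum_\nu g_{i\nu}(x(\nu))$. In both cases one evaluation of a dense $g$ costs $\Theta(mp)$. Our bounds on the number of reads hold for every convex $g$.

\subsection{Problem Formulation}

In round $t\in[T]$, the learner makes some reads, plays $x_t\in\XX$, and receives $\partial f_t(x_t)$. The adversary is adaptive: $f_t$ may depend on $x_t$ and on all random numbers drawn so far, but not on future ones. The aim is to keep the regret, the violation \eqref{eq:ccv} and the work small.

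\begin{assumption}\label{ass:set}
The closed convex set $\XX\subset\RR^p$ has diameter at most $D>0$. All $f_t$ and $g_i$ are convex on $\XX$, and $\calX$ is nonempty.
\end{assumption}

\begin{assumption}\label{ass:grad}
For some $G>0$, we have $\|\partial f_t(x)\|\le G$ and $\|\partial g_i(x)\|\le G$ for all $t$, $i$ and $x\in\XX$.
\end{assumption}

\begin{assumption}\label{ass:start}
The learner is given $T$, $D$, $G$, one point $z_0\in\XX$, and the vector $g(z_0)$.
\end{assumption}

The point $z_0$ need not be feasible. For linear constraints and $z_0=\bm 0_p$, the vector $g(z_0)$ is just $-b$. No other value of $g$ will ever be computed. By Assumption~\ref{ass:grad}, all $f_t$ and $g_i$ are $G$-Lipschitz on $\XX$.

\citet{yi2021} measure violation by $\|[g(x)]_+\|$, which is at most $\sqrt m\,v(x)$. Our bounds therefore transfer to their metric with a factor $\sqrt m$, which also appears in their explicit bounds.

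\section{Main Results}\label{sec:main}

\subsection{The Basic Approach}

Fix a positive integer $k$ and $\delta\in(0,1)$, and let
\begin{align*}
N=k(T+1),\qquad J=\lceil\log_2N\rceil,\qquad L=\ln(2mN/\delta).
\end{align*}
Round $t$ consists of the $k$ \emph{steps} $s\in I_t=\{(t-1)k+1,\dots,tk\}$. Step $s$ produces an iterate $z_s$, and the decision $x_t$ is the average of the iterates of round $t$. On a first reading one may take $k=1$, so that $x_t=z_t$. We set $z_s=z_0$ for $s\le0$, and $x_0=z_0$. The steps in $I_{T+1}$ are carried out only in the analysis.

\paragraph{Anchors.}
For each \emph{level} $j\in[J]$, let $n_j=2^jJ$, and divide the integers into blocks $\{(\ell-1)n_j+1,\dots,\ell n_j\}$, $\ell\in\mathbb Z$. If $s$ lies in block $\ell$ of level $j$, the \emph{anchor} $u_{j,s}$ is the average of the iterates in block $\ell-2$. Thus $u_{j,s}=z_0$ when $s\le2n_j$, and in particular $u_{J,s}=z_0$ for all $s\le N$. For $s\in I_t$ we use two more anchors, $u_{-1,s}=z_{s-1}$ and $u_{0,s}=x_{t-1}$. The anchors have weights
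\begin{align}\label{eq:weights}
w_{-1,s}=1,\qquad w_{0,s}=\frac1k,\qquad
w_{j,s}=\begin{cases}1/(Jn_j),&s>2n_j,\\0,&s\le2n_j,\end{cases}\quad j\in[J].
\end{align}

\paragraph{Estimates.}
Let $u,u'\in\XX$ with $\Delta=u-u'\ne\bm0_p$. A \emph{column sample} for $(u,u')$ is
\begin{align}\label{eq:sample}
\xi=\frac{\|\Delta\|^2}{\Delta(\nu)}\,\partial g(u'+\theta\Delta)\,\bm e_\nu,
\end{align}
where $\theta$ is uniform on $[0,1]$ and, independently, $\nu\in[p]$ is drawn with probability $\Delta(\nu)^2/\|\Delta\|^2$. The \emph{$M$-sample estimate} of $g(u)-g(u')$ is the average of $M$ independent copies of $\clip_\tau(\xi)$, with $\tau=G\|\Delta\|\sqrt{M/L}$. If $u=u'$, the estimate is $\bm0_m$ and nothing is read.

The anchors link $z_s$ to the point $z_0$, where $g$ is known:
\begin{align}\label{eq:chain}
g(z_s)=g(z_0)+\sum_{j=1}^{J-1}\big(g(u_{j,s})-g(u_{j+1,s})\big)+\big(g(z_s)-g(u_{1,s})\big).
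\end{align}
Block $\ell$ of level $j$ lies inside block $\lceil\ell/2\rceil$ of level $j+1$. Hence the pair $(u_{j,s},u_{j+1,s})$ is constant on block $\ell$ of level $j$, and it is already known at the end of block $\ell-2$. This leaves all of block $\ell-1$ for sampling. That block has $2^j$ steps congruent to $j$ modulo $J$, and we draw one column sample in each of them. For $s$ in block $\ell$, let $\hat d_{j,s}$ be the resulting $2^j$-sample estimate of $g(u_{j,s})-g(u_{j+1,s})$. For $\ell\le2$, both anchors equal $z_0$ and $\hat d_{j,s}=\bm0_m$. The estimate of $g(z_s)$ and its confidence radius are
\begin{align}\label{eq:estimate}
\hat g_s=g(z_0)+\sum_{j=1}^{J-1}\hat d_{j,s},\qquad
\epsilon_s=G\|z_s-u_{1,s}\|+2G\sqrt L\sum_{j=1}^{J-1}2^{-j/2}\|u_{j,s}-u_{j+1,s}\|.
\end{align}

The method is stated as Algorithm~\ref{alg:main}. Its parameters $\beta_s>0$ are inverse stepsizes, and $\beta_s$ may depend on anything computed before step $s$.

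\begin{algorithm}[t]
\caption{}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Input}: $k$, $\delta$, and a rule for choosing $\beta_s$.
\STATE \textbf{Initialize}: $x_0=z_0$, $\partial f_0(x_0)=\bm0_p$, $q_0=0$, $i_0=1$.
\FOR{$t=1,\dots,T$}
\FOR{$s\in I_t$}
\STATE Update
\begin{align}
\omega_s&=\frac{1}{k\beta_s}\partial f_{t-1}(x_{t-1})+\frac{2q_{s-1}}{G}\partial g_{i_{s-1}}(z_{s-1}),\label{eq:omega}\\
z_s&=\argmin_{z\in\XX}\Big\{\langle\omega_s,z\rangle+\sum_{j=-1}^Jw_{j,s}\|z-u_{j,s}\|^2\Big\},\label{eq:z}\\
h_s&=q_{s-1}^2+\sum_{j=1}^Jw_{j,s}\|z_s-u_{j,s}\|^2.\label{eq:h}
\end{align}
\STATE Form $\hat g_s$ and $\epsilon_s$ by \eqref{eq:estimate}, and let $i_s$ index a largest coordinate of $\hat g_s$.
\STATE Set $q_s=[\hat g_s(i_s)-\epsilon_s]_+/G$ and $U_s=[\hat g_s(i_s)+\epsilon_s]_+$.
\STATE Read the row $\partial g_{i_s}(z_s)$.
\STATE If $j=s\bmod J$ is nonzero, draw one column sample for the next block of level $j$.
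\ENDFOR
\STATE Set $x_t=\frac1k\sum_{s\in I_t}z_s$ and $\bar v_t=\frac1k\sum_{s\in I_t}U_s$. Play $x_t$ and receive $\partial f_t(x_t)$.
\ENDFOR
\STATE \textbf{Output}: the decisions $\{x_t\}$ and the certificates $\{\bar v_t\}$.
\end{algorithmic}
\end{algorithm}

The minimization \eqref{eq:z} does not involve $g$. Its solution is the projection onto $\XX$ of the point $(\sum_jw_{j,s}u_{j,s}-\omega_s/2)/\sum_jw_{j,s}$.

\begin{proposition}\label{prop:cost}
Each step of Algorithm~\ref{alg:main} reads at most one row and one column. With either stepsize rule below, any $2J$ consecutive steps take $\OO(J(m+p))$ operations. The whole run takes $\OO(kT(m+p))$ operations and stores $\OO(J(m+p))$ numbers.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:cost}.
\end{proof}

The role of the anchors in \eqref{eq:z} is as follows. Up to logarithmic factors, $\sum_s\epsilon_s^2$ is bounded by $G^2\sum_j\sum_s\|z_s-u_{j,s}\|^2/n_j$. For gradient descent with stepsize $1/\sqrt T$, this sum can be of order $\sqrt T$, because the adversary can drive the iterates across $\XX$ about $\sqrt T$ times. That would give only $T^{3/4}$ for the violation. The update \eqref{eq:z} penalizes this very sum. The next lemma shows that the quantity $h_s$ both controls the violation and enters the regret bound with a favorable sign.

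\begin{lemma}\label{lem:main}
Let Assumptions~\ref{ass:set}--\ref{ass:start} hold. With probability at least $1-\delta$, Algorithm~\ref{alg:main} has both of the following properties.

\noindent{\rm(i)} We have $v(x_t)\le\bar v_t$ for $t\in[T]$, $h_s\le2D^2$ for $s\in[N]$, and
\begin{align}\label{eq:cert}
\sum_{t=1}^T\bar v_t^2\le\frac{200\,G^2J^3L}{k}\Big(2D^2+\sum_{s=1}^Nh_s\Big).
\end{align}
{\rm(ii)} For all $t\in\{0,\dots,T\}$, $s\in I_{t+1}$ and $y\in\calX$,
\begin{align}\label{eq:onestep}
\frac1k\langle\partial f_t(x_t),x_t-y\rangle+\beta_sh_s+\frac{\beta_s}{2k}\|z_s-x_t\|^2
\le\beta_s\Gamma_s(y)+\frac{G^2}{2k\beta_s},
\end{align}
where $\Gamma_s(y)=\sum_{j=-1}^Jw_{j,s}\big(\|y-u_{j,s}\|^2-\|y-z_s\|^2\big)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Since the anchors are block averages, the terms $\Gamma_s$ still telescope (Lemma~\ref{lem:telescope}). This leads to the main theorem.

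\begin{theorem}\label{thm:convex}
Let Assumptions~\ref{ass:set}--\ref{ass:start} hold. Fix $P\ge0$, let $\Lambda=9D(D+2P)$, and run Algorithm~\ref{alg:main} with
\begin{align}\label{eq:beta}
\beta_1=G\sqrt{T/\Lambda},\qquad\beta_{s+1}=\beta_s\Big(1+\frac{h_s}{2\Lambda}\Big).
\end{align}
With probability at least $1-\delta$, the following hold, the first simultaneously for all $y_{[T]}\in\calX^T$ with $P_T\le P$:
\begin{align}
&\Reg(x_{[T]},y_{[T]})\le2G\sqrt{\Lambda T},\label{eq:reg}\\
&\sum_{t=1}^Tv(x_t)^2\le\sum_{t=1}^T\bar v_t^2\le\frac{1000\,G^2\Lambda J^3L\ln(3+\sqrt T)}{k},\label{eq:sq}\\
&\sum_{t=1}^Tv(x_t)\le\sum_{t=1}^T\bar v_t=\OO\Big(GJ^2\sqrt{\frac{L\Lambda T}{k}}\Big).\label{eq:vio}
\end{align}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:convex}.
\end{proof}

For $P=0$ and $k=1$, the static regret is at most $6GD\sqrt T$ and the violation is $\tO(GD\sqrt T)$. Up to logarithmic factors in the violation, these are the bounds of \citet{sinha2024}, with the work divided by about $\min\{m,p\}$. When $m=\OO(p)$, the work is within a constant factor of that of gradient descent on $\XX$ with no constraints at all. Alternatively, one can spend the usual $\OO(mp)$ operations per round by taking $k=\min\{m,p\}$, and obtain the smaller violation $\tO(\sqrt{T/\min\{m,p\}})$. The choice $k=\lceil\sqrt T\rceil$ gives the $T^{1/4}$ violation of \citet{yi2021}, up to logarithmic factors, without solving a convex program in $g$.

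For $P>0$, \eqref{eq:reg} is the optimal rate of \citet{zhang2018}. Unlike the second algorithm of \citet{yi2021}, ours needs the bound $P$ as an input.

For strongly convex losses, only the stepsizes change.

\begin{theorem}\label{thm:strong}
Let Assumptions~\ref{ass:set}--\ref{ass:start} hold. Suppose that, for a known $\mu>0$,
\begin{align}\label{eq:sc}
f_t(y)\ge f_t(x)+\langle\partial f_t(x),y-x\rangle+\mu\|y-x\|^2\quad\text{for all $t\in[T]$ and $x,y\in\XX$}.
\end{align}
Run Algorithm~\ref{alg:main} with $\beta_s=2\mu+\mu s/(30k)$. With probability at least $1-\delta$, the static regret is at most $(G^2/\mu)(20+15\ln(T+1))$, and
\begin{align*}
\sum_{t=1}^Tv(x_t)=\OO\Big(\frac{G^2J^2}{\mu}\sqrt{\frac{LT}{k}}\Big).
\end{align*}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:strong}.
\end{proof}

\subsection{Guarantees for Every Round}

The certificate $\bar v_t$ is available before $x_t$ is played. One way to use it is to withhold decisions whose certificate is large. Let $\Xi$ be the right-hand side of \eqref{eq:sq} for horizon $2T$, and run Algorithm~\ref{alg:main} with \eqref{eq:beta} for that horizon. If a certificate exceeds $\sqrt{\Xi/T}$, discard the decision and feed the zero loss to the algorithm. Otherwise, play the decision in the next real round. If the $2T$ internal rounds run out, play $z_0$.

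\begin{corollary}\label{cor:uniform}
Under the assumptions of Theorem~\ref{thm:convex}, this procedure takes $\OO(kT(m+p))$ operations in total. With probability at least $1-\delta$, its regret is at most $2G\sqrt{2\Lambda T}$ against all $y_{[T]}\in\calX^T$ with $P_T\le P$, and every point $x$ that it plays satisfies
\begin{align*}
v(x)\le\sqrt{\Xi/T}=\tO\big(G\sqrt{\Lambda/(kT)}\big).
\end{align*}
\end{corollary}
\begin{proof}
See Appendix~\ref{app:cor}.
\end{proof}

\citet{yi2021} asked whether the Slater condition reduces the cumulative violation of their algorithm to $\OO(1)$. For our algorithm it removes the violation altogether. We shrink each decision toward the strictly feasible point, as in the gauge projections of \citet{mhammedi2022}, but by an amount computed from the certificate.

\begin{corollary}\label{cor:slater}
Under the assumptions of Theorem~\ref{thm:convex}, suppose that $g(z_0)\le-\rho\bm1_m$ with $\rho>0$, and let $\kappa=GD/\rho$. In round $t$, play
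\begin{align*}
\tilde x_t=z_0+\frac{\rho}{\rho+\bar v_t}(x_t-z_0),
\end{align*}
and pass $\partial f_t(\tilde x_t)$ to Algorithm~\ref{alg:main} with stepsizes \eqref{eq:beta}. With probability at least $1-\delta$, we have $\tilde x_t\in\calX$ for every $t\in[T]$, and all $y_{[T]}\in\calX^T$ with $P_T\le P$ satisfy
\begin{align*}
\Reg(\tilde x_{[T]},y_{[T]})=\OO\Big(G\sqrt{\Lambda T}\,\Big(1+\kappa J^2\sqrt{L/k}\Big)\Big).
\end{align*}
\end{corollary}
\begin{proof}
See Appendix~\ref{app:cor}.
\end{proof}

For linear constraints and $kT\ll\min\{m,p\}$, the learner reads a vanishing fraction of $A$ during the entire game. With high probability, all its decisions nevertheless satisfy all $m$ inequalities.

\subsection{A Matching Lower Bound}

For $\rho\in[0,1/2]$, let $\mathcal C_\rho$ be the following class of instances. The set $\XX$ is the unit ball of $\RR^p$, and $z_0=\bm0_p$. The constraints are $g(x)=Ax-\rho\bm1_m$, where the rows of $A$ have norm at most $3$. All losses equal one convex $1$-Lipschitz function, which is revealed in advance. Assumptions~\ref{ass:set}--\ref{ass:start} hold with $D=2$ and $G=3$.

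\begin{theorem}\label{thm:lower}
Let $n$ be a positive integer, $m\ge n$, $p>32n$ and $\rho\in[0,1/2]$. Consider a randomized algorithm that makes at most $n(m+p)/20$ reads in total, at arbitrary times, and has unlimited computing power. Let $R$ and $V$ be the suprema over $\mathcal C_\rho$ of its expected static regret and its expected cumulative violation. Then
\begin{align}\label{eq:lower}
V+\Big(2\rho+\frac1{\sqrt n}\Big)R\ge\frac{T}{8\sqrt n}.
\end{align}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

For an algorithm with $k(m+p)$ reads per round on average, where $k\ge1/T$ is any real number, take $n=\lceil20kT\rceil$. When $m\ge n$ and $p>32n$, there are three consequences.

First, let $\rho=0$. If $R\le T/16$, then $V\ge T/(16\sqrt n)=\Omega(\sqrt{T/k})$. So \eqref{eq:vio} with $P=0$ is optimal up to logarithmic factors, and accepting any other sublinear regret does not help. The violation bound of Theorem~\ref{thm:strong} is optimal in $T$ and $k$ in the same sense, since adding $\|x\|^2/32$ to the losses changes the regret by at most $T/32$.

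Second, let $\rho=1/2$. Then $V+2R=\Omega(\sqrt{T/k})$. Hence $\tO(\sqrt T)$ regret and violation require $m+p$ reads per round, up to logarithmic factors, even with a constant Slater margin.

Third, let $\rho>0$, and suppose that all decisions are feasible with probability at least $1-1/(48\sqrt n)$. Since $v\le3$ on $\XX$, we have $V\le T/(16\sqrt n)$, and so $R\ge T/(16+32\rho\sqrt n)$. Combine this with the usual $\Omega(\sqrt T)$ bound for changing losses \citep{abernethy2008} and with Corollary~\ref{cor:slater}. For $k\ge1$, the minimax static regret of learners that stay in the polytope with this probability is then
\begin{align*}
\tilde\Theta\Big(\min\Big\{T,\ \sqrt T+\kappa\sqrt{T/k}\Big\}\Big).
\end{align*}

The loss in Theorem~\ref{thm:lower} is fixed and known. Thus, in high dimension and up to logarithmic factors, the whole adversarial game costs no more than solving one offline problem to accuracy $1/\sqrt T$.

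Randomization is necessary, as it is for matrix games \citep{grigoriadis1995}. Run a deterministic algorithm with at most $mp/2$ reads on $A=0$, $\rho=0$ and $f(x)=\|x-\bm1_p/\sqrt p\|$. Some row has at least $p/2$ unread entries. Setting them to $1/\sqrt p$ leaves the run unchanged and makes $v(x_t)\ge1/2-f(x_t)$. Hence $R+V\ge T/2$.

\section{Conclusions}\label{sec:conclusion}

One row and one column of the constraint Jacobian per round suffice for optimal regret with $\tO(\sqrt T)$ cumulative constraint violation. Under the Slater condition, they also suffice for exact feasibility with $\tO(\kappa\sqrt T)$ regret. In high dimension, we determined the trade-off between work, static regret and violation up to logarithmic factors. The results are theoretical, and we have not optimized the constants or the logarithms. The lower bound counts reads, so it says nothing once the horizon is long enough to read all of $A$. It remains open whether $o(m)$ operations per round are possible for such horizons when $m\gg p$.

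\appendix

\section{Useful Lemmas}

The first lemma combines $\ell_2$-sampling \citep{clarkson2012} with a truncation argument in the style of \citet{catoni2012}.

\begin{lemma}\label{lem:sample}
For fixed $u,u'\in\XX$, the $M$-sample estimate $\hat d$ satisfies
\begin{align*}
\|\hat d-(g(u)-g(u'))\|_\infty\le2G\|u-u'\|\sqrt{L/M}
\end{align*}
with probability at least $1-2me^{-L}$.
\end{lemma}
\begin{proof}
We may assume $\Delta=u-u'\ne\bm0_p$. Fix $i\in[m]$, and let $\sigma=G\|\Delta\|$ and $d=g_i(u)-g_i(u')$. The function $\psi(\theta)=g_i(u'+\theta\Delta)$ is convex and Lipschitz on $[0,1]$. The number $\langle\partial g_i(u'+\theta\Delta),\Delta\rangle$ is a subgradient of $\psi$ at $\theta$, so it equals $\psi'(\theta)$ almost everywhere. Averaging \eqref{eq:sample} over $\nu$ and then over $\theta$ gives
\begin{align*}
\EE[\xi(i)]=\int_0^1\psi'(\theta)\,d\theta=d,\qquad
\EE[\xi(i)^2]\le\|\Delta\|^2\,\EE\|\partial g_i(u'+\theta\Delta)\|^2\le\sigma^2.
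\end{align*}
Every real $a$ satisfies $\exp(\clip_1(a))\le1+a+a^2$. This is standard for $|a|\le1$, and the right-hand side exceeds $3$ for $a>1$ and exceeds $1$ for $a<-1$. Hence, for either sign,
\begin{align*}
\EE\exp\big(\pm\clip_\tau(\xi(i))/\tau\big)\le1\pm d/\tau+\sigma^2/\tau^2\le\exp(\pm d/\tau+\sigma^2/\tau^2).
\end{align*}
By independence and Markov's inequality, each of the two events $\pm(\hat d(i)-d)>\sigma^2/\tau+L\tau/M$ has probability at most $e^{-L}$. For $\tau=\sigma\sqrt{M/L}$, the threshold is $2\sigma\sqrt{L/M}$. A union bound over $i$ completes the proof.
\end{proof}

The second lemma is deterministic. It holds for any points $z_0,\dots,z_N\in\XX$.

\begin{lemma}\label{lem:telescope}
{\rm(i)} Let $\tilde y_1,\dots,\tilde y_N\in\XX$ have path-length at most $P$. For all $1\le s_1\le s_2\le N$,
\begin{align}\label{eq:tel1}
\sum_{s=s_1}^{s_2}\Gamma_s(\tilde y_s)\le9D(D+2P).
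\end{align}
{\rm(ii)} For all $y\in\XX$ and $s_2\in[N]$,
\begin{align}\label{eq:tel2}
\sum_{s=1}^{s_2}s\,\Gamma_s(y)\le15\sum_{s=1}^{s_2}\|y-z_s\|^2+2kD^2.
\end{align}
\end{lemma}
\begin{proof}
Put $n_{-1}=1$ and $n_0=k$. For each $j\in\{-1,\dots,J\}$, the anchor $u_{j,s}$ is the average of $z_r$ over a set $B_j(s)$ of $n_j$ integers. These sets have two properties:
\begin{itemize}
\item[(a)] every $r\in B_j(s)$ satisfies $s-3n_j<r<s$;
\item[(b)] every integer $r$ lies in $B_j(s)$ for at most $n_j$ values of $s$.
\end{itemize}
Call $s\ge1$ \emph{active} for $j$ if $w_{j,s}>0$. By \eqref{eq:weights}, the active steps form a half-line, on which $w_{j,s}$ has a constant value $w_j$. Moreover,
\begin{align}\label{eq:mass}
\sum_{j=-1}^Jw_jn_j=3.
\end{align}

\noindent{\bf(i)} Let $\tilde y_r=\tilde y_1$ for $r\le0$, and let $\phi_r=\|\tilde y_r-z_r\|^2\in[0,D^2]$. Convexity of the squared norm, the diameter bound and (a) give
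\begin{align*}
\|\tilde y_s-u_{j,s}\|^2\le\frac1{n_j}\sum_{r\in B_j(s)}\|\tilde y_s-z_r\|^2
\le\frac1{n_j}\sum_{r\in B_j(s)}\phi_r+2D\sum_{s-3n_j<r\le s}\|\tilde y_r-\tilde y_{r-1}\|.
\end{align*}
Suppose the active steps in $[s_1,s_2]$ form a nonempty interval $[s_1',s_2]$, and sum over it. By (a) and (b), the first terms on the right add up to at most
\begin{align*}
\sum_{s_1'-3n_j<r\le s_2}\phi_r\le3n_jD^2+\sum_{s=s_1'}^{s_2}\phi_s.
\end{align*}
The second terms add up to at most $6n_jDP$, since each increment occurs at most $3n_j$ times. So index $j$ contributes at most $3w_jn_jD(D+2P)$ to the left-hand side of \eqref{eq:tel1}. This is also true if no step is active. Now use \eqref{eq:mass}.

\noindent{\bf(ii)} Let $\phi_r=\|y-z_r\|^2$. Index $j$ contributes at most $w_j$ times
\begin{align}\label{eq:weighted}
\sum_{s\le s_2,\ s\text{ active}}s\Big(\frac1{n_j}\sum_{r\in B_j(s)}\phi_r-\phi_s\Big).
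\end{align}
Let $r\in[s_2]$. By (a) and (b), the positive terms give $\phi_r$ a coefficient of at most $r+3n_j$. If $r$ is active, its net coefficient is therefore at most $3n_j$. If it is not, then $r\le2n_j$, and its coefficient is at most $5n_j$. Indices $r\le0$ occur only for $j\in\{-1,0\}$ and $s\le n_j$. They add at most $n_j^2D^2$ to \eqref{eq:weighted}, and $w_jn_j^2\le k$ for these two values of $j$. Summing over $j$ with \eqref{eq:mass} gives \eqref{eq:tel2}.
\end{proof}

\section{Proof of Proposition~\ref{prop:cost}}\label{app:cost}

The number of reads is clear from Algorithm~\ref{alg:main}. A column sample takes $\OO(p)$ operations to form $\Delta$ and draw $\nu$, and $\OO(m)$ operations to read, clip and accumulate the column.

Every $n_j$ with $j\ge1$ is a multiple of $n_1=2J$. Therefore $u_{j,s}$, $w_{j,s}$ and $\hat d_{j,s}$, for $j\ge1$, are constant on each block of level $1$. At the start of such a block, compute $\hat g_s$, $i_s$, the sum in the definition of $\epsilon_s$, and
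\begin{align*}
\sum_{j=1}^Jw_{j,s},\qquad\sum_{j=1}^Jw_{j,s}u_{j,s},\qquad\sum_{j=1}^Jw_{j,s}\|u_{j,s}\|^2.
\end{align*}
This takes $\OO(J(m+p))$ operations. From these quantities, $z_s$, $h_s$, $\epsilon_s$, $q_s$, $U_s$ and $\beta_{s+1}$ take $\OO(p)$ operations per step. At the end of the block, add the sum of its iterates to the running block sum of each level, in $\OO(Jp)$ operations.

Each level stores its running block sum, the averages of its last two complete blocks, its current estimate, and the running sum for its next estimate. This is $\OO(m+p)$ numbers per level. Since $J=\OO(kT)$, the bound for the whole run follows. \qed

\section{Proof of Lemma~\ref{lem:main}}\label{app:main}

Consider a level $j<J$ and a block $\ell\ge3$ of that level which meets $[N]$. Condition on the history up to the end of block $\ell-2$. The pair of anchors for block $\ell$ is then fixed. Its $2^j$ column samples depend only on this pair and on fresh random numbers, so they are conditionally independent copies of \eqref{eq:sample}, whatever the adversary does. Hence Lemma~\ref{lem:sample} applies.

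There are at most $\sum_jN/n_j\le N$ such pairs $(j,\ell)$. So all the estimates satisfy the bound of Lemma~\ref{lem:sample} with probability at least $1-2mNe^{-L}=1-\delta$. We work on this event from now on. By \eqref{eq:chain}, \eqref{eq:estimate} and the Lipschitz continuity of the $g_i$,
\begin{align}\label{eq:good}
\|\hat g_s-g(z_s)\|_\infty\le\epsilon_s\quad\text{for all }s\in[N].
\end{align}
The definitions of $i_s$, $q_s$ and $U_s$ then give
\begin{align}\label{eq:sandwich}
Gq_s\le[g_{i_s}(z_s)]_+\le v(z_s)\le U_s\le Gq_s+2\epsilon_s.
\end{align}

\noindent{\bf(i)} The function $v$ is convex, so \eqref{eq:sandwich} implies $v(x_t)\le\bar v_t$. Since $\calX$ is nonempty, $v\le GD$ on $\XX$, and so $q_s\le D$. Together with $\sum_{j=1}^Jw_{j,s}\le1$, this gives $h_s\le2D^2$.

Let $r_{j,s}=\|z_s-u_{j,s}\|$. Since $\|u_{j,s}-u_{j+1,s}\|\le r_{j,s}+r_{j+1,s}$ and $L\ge1$,
\begin{align*}
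\epsilon_s\le2(1+\sqrt2)G\sqrt L\sum_{j=1}^J2^{-j/2}r_{j,s}.
\end{align*}
By the Cauchy--Schwarz inequality and $Jn_j=2^jJ^2$,
\begin{align*}
\epsilon_s^2\le25G^2JL\sum_{j=1}^J2^{-j}r_{j,s}^2=25G^2J^3L\sum_{j=1}^J\frac{r_{j,s}^2}{Jn_j}.
\end{align*}
From \eqref{eq:sandwich} we have $U_s^2\le2G^2q_s^2+8\epsilon_s^2$. Jensen's inequality now gives
\begin{align}\label{eq:certsum}
\sum_{t=1}^T\bar v_t^2\le\frac1k\sum_{s=1}^{kT}U_s^2
\le\frac{200G^2J^3L}{k}\sum_{s=1}^{kT}\Big(q_s^2+\sum_{j=1}^J\frac{r_{j,s}^2}{Jn_j}\Big).
\end{align}
In the double sum, the terms with $s\le2n_j$ add up to at most $\sum_{j=1}^J2n_jD^2/(Jn_j)=2D^2$. Each remaining term equals $w_{j,s}r_{j,s}^2$ and appears in $h_s$. The term $q_s^2$ appears in $h_{s+1}$, and $kT+1\le N$. Hence \eqref{eq:certsum} implies \eqref{eq:cert}.

\noindent{\bf(ii)} Let $s\in I_{t+1}$ and $y\in\calX$. The objective in \eqref{eq:z} is a quadratic with leading term $(\sum_jw_{j,s})\|z\|^2$. Its value at $y$ therefore exceeds its minimum over $\XX$ by at least $(\sum_jw_{j,s})\|y-z_s\|^2$. Rearranging,
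\begin{align}\label{eq:prox}
\langle\omega_s,z_s-y\rangle+\|z_s-z_{s-1}\|^2+\frac1k\|z_s-x_t\|^2+\sum_{j=1}^Jw_{j,s}r_{j,s}^2\le\Gamma_s(y).
\end{align}
We bound the two parts of $\omega_s$ separately. Write $q=q_{s-1}$ and $i=i_{s-1}$. If $q>0$, then \eqref{eq:sandwich} and $g_i(y)\le0$ give
\begin{align*}
\langle\partial g_i(z_{s-1}),z_{s-1}-y\rangle\ge g_i(z_{s-1})-g_i(y)\ge Gq.
\end{align*}
So, whether or not $q=0$,
\begin{align}\label{eq:conspart}
\frac{2q}{G}\langle\partial g_i(z_{s-1}),z_s-y\rangle\ge2q^2-2q\|z_s-z_{s-1}\|\ge q^2-\|z_s-z_{s-1}\|^2.
\end{align}
For the loss part, Young's inequality gives
\begin{align}\label{eq:losspart}
\frac{\langle\partial f_t(x_t),z_s-y\rangle}{k\beta_s}
\ge\frac{\langle\partial f_t(x_t),x_t-y\rangle}{k\beta_s}-\frac{G^2}{2k\beta_s^2}-\frac1{2k}\|z_s-x_t\|^2.
\end{align}
Substituting \eqref{eq:conspart} and \eqref{eq:losspart} into \eqref{eq:prox} and multiplying by $\beta_s$ gives \eqref{eq:onestep}. \qed

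\section{Proof of Theorem~\ref{thm:convex}}\label{app:convex}

We work on the event of Lemma~\ref{lem:main}, which does not depend on the comparator.

\noindent{\bf(i)} Let $y_{[T]}\in\calX^T$ have $P_T\le P$. Put $y_0=y_1$, and let $\tilde y_s=y_t$ for $s\in I_{t+1}$. This sequence also has path-length at most $P$. The $\beta_s$ are nondecreasing. With $\beta_0=0$, summation by parts and \eqref{eq:tel1} give
\begin{align*}
\sum_{s=1}^N\beta_s\Gamma_s(\tilde y_s)=\sum_{r=1}^N(\beta_r-\beta_{r-1})\sum_{s=r}^N\Gamma_s(\tilde y_s)\le\Lambda\beta_N\le\Lambda\beta_{N+1}.
\end{align*}
By \eqref{eq:beta},
\begin{align*}
\sum_{s=1}^N\beta_sh_s=2\Lambda(\beta_{N+1}-\beta_1),\qquad
\sum_{s=1}^N\frac{G^2}{2k\beta_s}\le\frac{G^2(T+1)}{2\beta_1}\le\Lambda\beta_1.
\end{align*}
Now sum \eqref{eq:onestep} with $y=\tilde y_s$ over $s\in[N]$. Since $\partial f_0(x_0)=\bm0_p$ and the losses are convex, the inner products add up to at least the regret. We obtain
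\begin{align}\label{eq:master}
\Reg(x_{[T]},y_{[T]})+\Lambda\beta_{N+1}\le3\Lambda\beta_1.
\end{align}
As $\beta_{N+1}\ge\beta_1$ and $\Lambda\beta_1=G\sqrt{\Lambda T}$, this proves \eqref{eq:reg}.

\noindent{\bf(ii)} Apply \eqref{eq:master} to any constant feasible sequence. Its regret is at least $-GDT$, and $\Lambda\beta_1\ge3GD\sqrt T$. Hence
\begin{align*}
\prod_{s=1}^N\Big(1+\frac{h_s}{2\Lambda}\Big)=\frac{\beta_{N+1}}{\beta_1}\le3+\sqrt T.
\end{align*}
We have $h_s\le2D^2\le2\Lambda$, and $\ln(1+a)\ge a/2$ on $[0,1]$. So $\sum_sh_s\le4\Lambda\ln(3+\sqrt T)$, and
\begin{align*}
2D^2+\sum_{s=1}^Nh_s\le5\Lambda\ln(3+\sqrt T).
\end{align*}
With \eqref{eq:cert}, this proves \eqref{eq:sq}. Finally, \eqref{eq:vio} follows from the Cauchy--Schwarz inequality and $\ln(3+\sqrt T)=\OO(J)$. \qed

\section{Proof of Theorem~\ref{thm:strong}}\label{app:strong}

Adding \eqref{eq:sc} to the same inequality with $x$ and $y$ exchanged gives $\mu\|x-y\|\le G$ on $\XX$. With these stepsizes the algorithm does not use $D$, so we may take $D=G/\mu$ in the analysis. We work on the event of Lemma~\ref{lem:main}.

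\noindent{\bf(i)} Fix $y\in\calX$ and $t\in\{0,\dots,T\}$. In this part, sums over $s$ run from $1$ to $k(t+1)$ unless stated otherwise. By \eqref{eq:tel1} with $P=0$ and \eqref{eq:tel2},
\begin{align*}
\sum_s\beta_s\Gamma_s(y)\le18\mu D^2+\frac{\mu D^2}{15}+\frac{\mu}{2k}\sum_s\|y-z_s\|^2.
\end{align*}
For $s\in I_{r+1}$, use $\|y-z_s\|^2\le2\|y-x_r\|^2+2\|z_s-x_r\|^2$ and $\beta_s\ge2\mu$. Since also $\|y-x_0\|\le D$,
\begin{align*}
\sum_s\beta_s\Gamma_s(y)\le20\mu D^2+\mu\sum_{r=1}^t\|y-x_r\|^2+\sum_{r=0}^t\sum_{s\in I_{r+1}}\frac{\beta_s}{2k}\|z_s-x_r\|^2.
\end{align*}
Moreover,
\begin{align*}
\sum_s\frac{G^2}{2k\beta_s}=\frac{15G^2}{\mu}\sum_s\frac1{s+60k}\le\frac{15G^2}{\mu}\ln\Big(1+\frac{t+1}{60}\Big).
\end{align*}
Sum \eqref{eq:onestep} over $s$, insert these two bounds, and use \eqref{eq:sc}. With $S_t=\sum_{s\le k(t+1)}\beta_sh_s$, we get
\begin{align}\label{eq:scmaster}
\sum_{r=1}^t\big(f_r(x_r)-f_r(y)\big)+S_t\le\frac{G^2}{\mu}\Big(20+15\ln\Big(1+\frac{t+1}{60}\Big)\Big).
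\end{align}
Taking $t=T$ and using $S_T\ge0$ proves the regret bound.

\noindent{\bf(ii)} Let $c_t=\mu(t+60)/30$, so that $\beta_s\ge c_t$ for $s\in I_{t+1}$. The first sum in \eqref{eq:scmaster} is at least $-G^2t/\mu$. Hence
\begin{align*}
S_t\le\frac{G^2}{\mu}\Big(20+\frac{t+1}4+t\Big)\le38D^2c_t.
\end{align*}
With $S_{-1}=0$, summation by parts gives
\begin{align*}
\sum_{s=1}^Nh_s&\le\sum_{t=0}^T\frac{S_t-S_{t-1}}{c_t}
=\frac{S_T}{c_T}+\sum_{t=0}^{T-1}\frac{S_t}{c_t}\Big(1-\frac{c_t}{c_{t+1}}\Big)\\
&\le38D^2\Big(1+\sum_{t=0}^{T-1}\frac1{t+61}\Big)\le38D^2\big(1+\ln(T+1)\big).
\end{align*}
By \eqref{eq:cert}, $\sum_t\bar v_t^2\le8000\,G^4J^3L(1+\ln(T+1))/(\mu^2k)$. The violation bound follows from the Cauchy--Schwarz inequality. \qed

\section{Proofs of Corollaries~\ref{cor:uniform} and \ref{cor:slater}}\label{app:cor}

In both proofs, the losses passed to Algorithm~\ref{alg:main} depend on its certificates. Theorem~\ref{thm:convex} allows this, because the adversary may see all past random numbers.

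\begin{proof}[Proof of Corollary~\ref{cor:uniform}]
If the $T$ real rounds end early, complete the internal run with zero losses. By \eqref{eq:sq}, at most $T$ of the $2T$ certificates exceed $\sqrt{\Xi/T}$. So every real round receives a decision whose certificate, and hence whose violation, is at most $\sqrt{\Xi/T}$. A comparator for the real rounds extends to the internal rounds by repeating its entries, which does not change its path-length. Zero losses add no regret, so \eqref{eq:reg} with horizon $2T$ gives the regret bound. The operation count follows from Proposition~\ref{prop:cost}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:slater}]
Apply Theorem~\ref{thm:convex} to the linear losses $\langle\partial f_t(\tilde x_t),\cdot\rangle$. By convexity and $v(x_t)\le\bar v_t$,
\begin{align*}
g_i(\tilde x_t)\le\frac{\rho}{\rho+\bar v_t}\,\bar v_t-\frac{\bar v_t}{\rho+\bar v_t}\,\rho=0\quad\text{for all }i\in[m].
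\end{align*}
Also $\tilde x_t\in\XX$ and $\|\tilde x_t-x_t\|\le D\bar v_t/\rho$. Therefore
\begin{align*}
f_t(\tilde x_t)-f_t(y_t)\le\langle\partial f_t(\tilde x_t),x_t-y_t\rangle+\kappa\bar v_t.
\end{align*}
Sum over $t$, and use \eqref{eq:reg} and \eqref{eq:vio}.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $Q=n(m+p)/20$, $\eta=1/(2\sqrt n)$ and $\gamma=2\rho+2\eta\le2$. We must show that $V+\gamma R\ge\eta T/4$. All matrices below have rows of norm at most $\sqrt5$, so all the instances belong to $\mathcal C_\rho$.

\medskip\noindent{\bf(i) The case $m\ge p$.} Here $Q\le mn/2$. Let
\begin{align*}
x^*=\tfrac12\bm e_p+\eta\sum_{\nu=1}^n\bm e_\nu\in\XX,\qquad f(x)=\|x-x^*\|.
\end{align*}
Let every row of $A^0$ be $2\rho\bm e_p^\top$. For $(i,\nu)\in[m]\times[n]$, let $A^{i,\nu}=A^0+\bm e_i\bm e_\nu^\top$. Let $x_1,\dots,x_T$ be the decisions of the algorithm on $A^0$ with loss $f$. The point $x^*$ is feasible for $A^0$ and has zero loss, so $\EE\sum_tf(x_t)\le R$.

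Fix the random seed, and let $Z$ be the set of positions in $[m]\times[n]$ that this run never reads. Then $|Z|\ge mn/2$. For $(i,\nu)\in Z$, the run on $A^{i,\nu}$ makes the same decisions. Its violation in round $t$ is at least
\begin{align*}
2\rho x_t(p)+x_t(\nu)-\rho\ge\eta-2\rho f(x_t)-|x_t(\nu)-\eta|.
\end{align*}
For $(i,\nu)\notin Z$, the violation is at least zero. By the Cauchy--Schwarz inequality, $\frac1n\sum_{\nu\le n}|x_t(\nu)-\eta|\le f(x_t)/\sqrt n$. So the violation in round $t$, averaged over all $mn$ matrices, is at least $\eta/2-\gamma f(x_t)$. Summing over $t$ and averaging over the seed gives $V\ge\eta T/2-\gamma R$.

\medskip\noindent{\bf(ii) The case $m<p$.} Let $p'=p-1\ge32n$. Then $m+p\le2p'+1\le5p'/2$, so $Q\le np'/8$. Draw $\pi_1,\dots,\pi_n$ independently and uniformly from $[p']$. For $i\in[n]$, let row $i$ of $A$ be $(\gamma\bm e_p-\bm e_{\pi_i})^\top$, and let the other rows be zero. The loss is $f(x)=|x(p)-1/2|$.

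The point $\frac12\bm e_p+\eta\sum_{\nu\in\{\pi_1,\dots,\pi_n\}}\bm e_\nu$ lies in $\XX$ and has zero loss. It is feasible, because $\gamma/2-\eta=\rho$. Hence $\EE\sum_tf(x_t)\le R$, where the expectation is over $\pi$ and the seed. Also, for every $x\in\XX$ and $i\in[n]$,
\begin{align}\label{eq:lowerrow}
v(x)+\gamma f(x)\ge\gamma x(p)-x(\pi_i)-\rho+\gamma f(x)\ge\eta-x(\pi_i).
\end{align}

Only the first read of each position in $[n]\times[p']$ carries information, and we count only these. Call row $i\in[n]$ \emph{found} once the entry $(i,\pi_i)$ has been read. Given the seed and the answers so far, the index $\pi_i$ of a row that is not found is uniform on the unread positions of that row. Call the row \emph{intact} if, at the end of the game, it is not found and at most $p'/2$ of its positions have been read.

At most $2Q/p'$ rows receive more than $p'/2$ reads. Any other row that is not intact was found by one of its first $p'/2$ reads. Each such read succeeds with conditional probability at most $2/p'$, so the expected number of these rows is at most $2Q/p'$. The expected number of rows that are not intact is therefore at most $4Q/p'\le n/2$. By Markov's inequality, an intact row exists with probability at least $1/2$.

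Now condition on the seed and on all answers received during the game. This determines $x_1,\dots,x_T$ and the set of intact rows. If row $i$ is intact, then $\pi_i$ is uniform on at least $p'/2$ positions. Since $\|x_t\|\le1$, the conditional mean of $x_t(\pi_i)$ is at most $\sqrt{2/p'}\le\eta/2$. By \eqref{eq:lowerrow}, the conditional mean of $v(x_t)+\gamma f(x_t)$ is then at least $\eta/2$. If no row is intact, this quantity is still nonnegative. Hence $\EE[v(x_t)+\gamma f(x_t)]\ge\eta/4$ for every $t$, and summing over $t$ gives $V+\gamma R\ge\eta T/4$. \qed

\end{document}
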